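# Uniform turnpikes for finite Markov decision processes: exact criteria and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The turnpike integer of a finite discounted Markov decision process can be unbounded near a discount factor at which the set of optimal policies changes. We give necessary and sufficient conditions for boundedness on one side of such a point in two cases. When the losses of suboptimal actions vanish at most to first order, value iteration at that single point decides the question and gives matching bounds on the turnpike integer. When the optimal stationary policy on that side is unique, the Taylor coefficients of value iteration decide it, whatever the order. Outside these two cases the Taylor coefficients need not decide it. For rational data, the turnpike integer is always either bounded or of logarithmic size along a sequence. Finally, the existence of one turnpike integer valid for all discount factors is undecidable, even for processes with only two stationary policies.

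*Key words:* Markov decision process, turnpike integer, value iteration, planning horizon, undecidability

## 1. Introduction.

A turnpike theorem says that the best way to begin a long finite horizon problem is to act as if the horizon were infinite. For finite discounted Markov decision processes (MDPs), Shapiro (1968) proved that this is so once the horizon reaches an integer $N(\alpha)$ that depends on the discount factor $\alpha$. Since $\alpha$ is usually estimated, a planner needs a horizon that works for all nearby discount factors.

Lewis and Paul (2019) observed that such a horizon may not exist near a point $a$ where the set of optimal policies changes. Their main result (Theorems 4 and 5 of the manuscript version, whose numbering we use) asserts that $N$ is bounded near $a$ exactly when value iteration converges finitely at $a$. As Example 1 below shows, this condition is in general neither necessary nor sufficient. Feinberg and He (2025) gave a necessary condition and a stronger sufficient one.

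We look for exact conditions. Each side of $a$ has an *order*, the largest order to which the loss of a suboptimal action vanishes at $a$. We show the following.

- If the order is at most one, then $N$ is bounded on that side if and only if a sequence $\gamma_n$, computed by value iteration at $a$, is eventually zero. The same sequence bounds $N$ from above and below (Theorem 1).
- If the optimal decision rule on that side is unique, there is an exact criterion at every order. It reduces to comparing an explicit index $\Theta$ with $1$, except when $\Theta=1$ (Theorem 2).
- If neither hypothesis holds, no criterion in terms of the Taylor coefficients of the action values at $a$ exists (Example 2). Nevertheless, for every MDP with rational data, $N$ is bounded on a side if and only if it is $o(\ln(1/|\alpha-a|))$ there (Theorem 3).
- Boundedness is undecidable for MDPs with two stationary policies and one break point. For general rational MDPs it is $\Sigma^0_2$-complete, so neither boundedness nor unboundedness always has a finite certificate (Theorem 4).

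Section 2 fixes notation and reviews earlier work. Section 3 opens with an example and then proves the criteria. Section 4 proves undecidability, and Section 5 concludes.

## 2. Background and Preliminaries.

The state space $\mathbb X$ has $S<\infty$ elements, and each action set $A(x)$ is finite. Action $b$ in state $x$ earns a reward $r(x,b)\in[-R,R]$, where $R>0$, and the next state is drawn from the row vector $p_{x,b}$. A decision rule $f$ has reward vector $r_f$, transition matrix $P_f$ and stationary value $v^f_\alpha=(I-\alpha P_f)^{-1}r_f$. We use the maximum norm. With $v_{0,\alpha}=0$, value iteration is

$$w_{n,\alpha}(x,b)=r(x,b)+\alpha p_{x,b}v_{n-1,\alpha},\qquad v_{n,\alpha}(x)=\max_{b\in A(x)}w_{n,\alpha}(x,b).\tag{1}$$

Let $v_\alpha=\lim_n v_{n,\alpha}$ and $e_{n,\alpha}=v_{n,\alpha}-v_\alpha$. The *loss* of an action is

$$\Delta_\alpha(x,b)=v_\alpha(x)-r(x,b)-\alpha p_{x,b}v_\alpha\ge0 .$$

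Thus

$$w_{n,\alpha}(x,b)-v_\alpha(x)=\alpha p_{x,b}e_{n-1,\alpha}-\Delta_\alpha(x,b).\tag{2}$$

Let $F^n(\alpha)$ be the set of rules that attain the maximum in (1) at every state. Let $F^\infty(\alpha)$ be the set of rules all of whose losses are zero.

**Definition 1.** The **turnpike integer** $N(\alpha)$ is the least positive integer such that $F^n(\alpha)\subseteq F^\infty(\alpha)$ for all $n\ge N(\alpha)$.

Fix $a\in(0,1)$ and a **side** $\sigma\in\{+1,-1\}$, and write $\alpha=a+\sigma\delta$. The finitely many functions $v^f_\alpha$ are rational in $\alpha$. Hence there is $\delta_0>0$, with $a\pm\delta_0\in(0,1)$, such that one rule is optimal for all $\delta\in[0,\delta_0]$ and each pair $(x,b)$ is of one of two kinds.

- It is **good** if $\Delta_\alpha(x,b)=0$ for all $\delta\in[0,\delta_0]$.
- It is **bad** if $\Delta_\alpha(x,b)>0$ for all $\delta\in(0,\delta_0]$. Then $\Delta_\alpha(x,b)=c\delta^k+O(\delta^{k+1})$ for some $c=c(x,b)>0$ and some integer $k=k(x,b)\ge0$, the **order** of the pair.

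For $\delta\in(0,\delta_0]$, the set $F^\infty(\alpha)$ consists of the rules that use only good actions. We put $\beta=a+\delta_0$ and $\Lambda=R/(1-\beta)^2$.

**Definition 2.** The **order of the side** is the largest order of a bad pair, or $0$ if there is none. The point $a$ is **critical** if one of its sides has positive order. A critical point is a **break point** if no rule is optimal on both sides, and a **degenerate point** otherwise. We call $N$ **bounded on the side** if $\sup_{0<\delta\le\delta_0}N(a+\sigma\delta)<\infty$.

The following estimates are standard.

**Lemma 1.** *Let $\alpha\in[0,\beta]$.*

(a) *$\|e_{n,\alpha}\|\le R\alpha^n/(1-\alpha)$.*

(b) *The functions $v_{n,\alpha}(x)$, $w_{n,\alpha}(x,b)$ and $v_\alpha(x)$ are $\Lambda$-Lipschitz on $[0,\beta]$.*

(c) *If $b$ attains the maximum in (1), then $\Delta_\alpha(x,b)\le 2R\alpha^n/(1-\alpha)$.*

*Proof.* Part (a) holds because (1) is an $\alpha$-contraction and $\|v_\alpha\|\le R/(1-\alpha)$. Each function in (b) is a maximum of power series with coefficients in $[-R,R]$. Part (c) follows from (a) and (2). ∎

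By (c), $N$ is finite everywhere, is bounded for $\delta$ in any compact subset of $(0,\delta_0]$, and is bounded on every side of order $0$. So only small $\delta$ and critical points matter.

### 2.1. Earlier work on boundedness.

The closest work is that of Feinberg and He (2025). They show that degenerate points occur, and they treat the two sides of a critical point separately. Their Condition A asks that, for all large $n$, the set $F^n(a)$ contain a rule that is optimal on the given side. They prove that it is necessary for boundedness. They also prove that it is sufficient together with a Condition B, which separates the first derivatives of the values of competing policies.

The necessity in Theorem 1(a) is therefore theirs, as is the sufficiency under Condition B. Theorem 1 assumes only that the losses of bad pairs have at most simple zeros, and it adds upper and lower bounds on $N$. Theorem 2 treats tangencies, which a condition on first derivatives does not reach. Comparing functions of the discount factor through their series expansions, as we do there, is a classical device; see Miller and Veinott (1969) and Hordijk et al. (1985).

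Section 4 draws on several known ideas.

- Balaji et al. (2019) use value iteration to simulate computation and prove EXPTIME-completeness at a given horizon. Varonka and Watanabe (2025) give decidable cases of finite convergence.
- Piecewise linear networks can simulate machines (Siegelmann and Sontag 1995, Schilling and Zimmermann 2024).
- Stelzer and Yanchuk (2021) fold a network into one delay equation with time-varying weights. Our Lemma 5 needs constant weights.
- Embedding a signed matrix in a stochastic one goes back to Turakainen (1969).

## 3. Turnpike theory near a critical point.

We begin with an example. To *pay the stream* $(r_1,\dots,r_j)$ means to collect these rewards in consecutive periods, along auxiliary one-action states, and then to be absorbed in a state with reward $0$.

**Example 1.** Let $u\ge0$. There are three main states.

- In state $s$, either earn $0$ and stay, or pay the stream $(-1,2,-2)$.
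- In state $t$, either earn $0$ and stay with probability $1/2$ (being absorbed otherwise), or pay the stream $(u,-4u)$. The second action is omitted if $u=0$.
- In state $x$, action $h$ earns $0$ and leads to $t$. Action $b$ earns $-1$ and then, with equal probabilities, leads to $s$ or to the stream $(8,-8)$.

Let $\alpha=\frac12+\delta\in(\frac14,1)$, where for the moment $\delta$ has either sign. The stream available in $s$ has negative value at horizons $n\ge3$, and the one available in $t$ has negative value at horizons $n\ge2$. Hence $v_\alpha(s)=v_\alpha(t)=0$ and

$$v_{n,\alpha}(s)=2\delta^+\alpha^{n-2}\quad(n\ge2),\qquad v_{n,\alpha}(t)=u(\alpha/2)^{n-1}\quad(n\ge1).$$

For $n\ge3$ this gives

$$w_{n,\alpha}(x,h)-w_{n,\alpha}(x,b)=4\delta^2-\delta^+\alpha^{n-2}+u\alpha(\alpha/2)^{n-2}.\tag{3}$$

So $\Delta_\alpha(x,b)=4\delta^2$, and $\frac12$ is a degenerate point of order two. On its left, $N\le3$. We show in Section 3.2 that on its right *$N$ is bounded if and only if $u>1/8$.*

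The example makes three points.

- For $u=0$, value iteration converges finitely at $\frac12$, yet $N$ is unbounded. The same happens at a break point if $b$ is given the reward $1$ and the stream $(-12,24,-16)$, which replaces $4\delta^2$ by $8\delta^3$ in (3) for $n\ge4$.
- For $u>1/8$, value iteration does not converge finitely, yet $N$ is bounded. More generally, adding an isolated absorbing state with reward $1$ to any MDP destroys finite convergence and leaves $N$ unchanged.
- Condition A holds for every $u$, so it does not detect the threshold $1/8$.

### 3.1. Sides of order one.

Define the regret, at the point $a$ itself, of starting with a good action:

$$\gamma_n=\max_{x\in\mathbb X}\Big[v_{n,a}(x)-\max_{b:\,(x,b)\text{ good}}w_{n,a}(x,b)\Big].$$

By (2) and Lemma 1(a), $0\le\gamma_n\le2Ra^n/(1-a)$. Condition A says that $\gamma_n=0$ for all large $n$. For $t>0$, let $\tau(t)$ be the last $n$ with $\gamma_n>t$, or $0$ if there is none.

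**Theorem 1.** *Suppose the side has order at most one. There are $c_1,c_2,\delta_1>0$ and an integer $M$ such that*

$$\tau(c_1\delta)<N(a+\sigma\delta)\le\tau(c_2\delta)+M\qquad(0<\delta\le\delta_1).\tag{4}$$

*Consequently:*

(a) *$N$ is bounded on the side if and only if $\gamma_n=0$ for all large $n$.*

(b) *Otherwise $N(a+\sigma\delta)\to\infty$ as $\delta\downarrow0$. Moreover, with $\rho=\limsup_n\gamma_n^{1/n}\le a$,*

$$\limsup_{\delta\downarrow0}\frac{N(a+\sigma\delta)}{\ln(1/\delta)}=\frac1{\ln(1/\rho)},$$

*where the right side is read as $0$ if $\rho=0$.*

*Proof.* Take $c_1=2\Lambda$. If $\gamma_n>2\Lambda\delta$, then Lemma 1(b) shows that at some state no good action attains the maximum in (1) at $\alpha$. Hence $N(\alpha)>n$, which proves the lower bound.

For the upper bound, choose $\kappa>0$ such that $\Delta_\alpha(x,b)\ge\kappa\delta$ for all bad pairs and all $\delta\in(0,\delta_0]$. By Lemma 1(c) there is $K\ge1$ such that, for $n\ge K$ and $\delta\in[0,\delta_0]$, only actions with $\Delta_a(x,b)=0$ can attain the maximum in (1).

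We compare the error at $\alpha$ with a rescaled error at $a$. Put $\omega=\alpha/a$ and $\zeta_n=e_{n,\alpha}-\omega^ne_{n,a}$. By Lemma 1 and the inequality $n\beta^{n-1}\le1/(1-\beta)$,

$$\|\zeta_n\|\le2\Lambda\delta+|\alpha^n-a^n|\frac R{1-a}\le3\Lambda\delta.\tag{5}$$

If $\Delta_a(x,b)=0$, then applying (2) at $\alpha$ and at $a$ gives

$$w_{n,\alpha}(x,b)-v_\alpha(x)-\omega^ne_{n,a}(x)=\alpha p_{x,b}\zeta_{n-1}-\omega^n\big[v_{n,a}(x)-w_{n,a}(x,b)\big]-\Delta_\alpha(x,b).\tag{6}$$

For $n\ge K$, the maximum of (6) over these actions is $\zeta_n(x)$. The right side of (6) is at most $\beta\|\zeta_{n-1}\|$ for every such action, and at most $\beta\|\zeta_{n-1}\|-\kappa\delta$ for a bad one. For the good action that is best at $a$, it is at least $-\beta\|\zeta_{n-1}\|-\omega^n\gamma_n$. Therefore, for $n\ge K$,

$$\|\zeta_n\|\le\beta\|\zeta_{n-1}\|+\omega^n\gamma_n,\tag{7}$$

and $F^n(\alpha)\subseteq F^\infty(\alpha)$ whenever

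$$2\|\zeta_{n-1}\|+\omega^n\gamma_n<\kappa\delta.\tag{8}$$

Let $c_2=\kappa(1-\beta)/12$. We claim that, for small $\delta$, $\omega^n\gamma_n\le2c_2\delta$ for all $n>\tau(c_2\delta)$. This is clear if $\omega^n\le2$. Otherwise $n>a\ln2/\delta$, and then

$$\omega^n\gamma_n\le\frac{2R}{1-a}\,\beta^{a\ln2/\delta}=o(\delta).$$

This proves the claim and determines $\delta_1$.

Let $n_0=\max\{K,\tau(c_2\delta)\}$. By (5) and (7), for $n\ge n_0$,

$$\|\zeta_n\|\le3\Lambda\delta\beta^{n-n_0}+\frac{2c_2\delta}{1-\beta}.$$

Choose $J$ with $6\Lambda\beta^J<\kappa/2$. For $n>n_0+J$, the left side of (8) is less than $\kappa\delta/2+6c_2\delta/(1-\beta)=\kappa\delta$. So (4) holds with $M=K+J+1$.

As $t\downarrow0$, $\tau(t)$ stays bounded if $\gamma_n$ is eventually zero and tends to infinity otherwise. This gives (a) and the first part of (b). If $\rho<\rho'<1$, then $\gamma_n\le\rho'^{\,n}$ for large $n$, so $\tau(t)\le\ln(1/t)/\ln(1/\rho')$ for small $t$. If $0<\rho'<\rho$, then $\tau(\rho'^{\,n})\ge n$ for infinitely many $n$. Together with (4), these facts give the formula. ∎

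**Remark 1.** Finite convergence at $a$ implies $\gamma_n=0$ for large $n$, so it is a sufficient condition at order one. In Example 2 of Lewis and Paul (2019), with $p=1/2$ and $a=2/7$, one finds $\gamma_n=7^{1-n}/4$ on the right. Thus $N(2/7+\delta)=\log_7(1/\delta)+O(1)$.

Lewis and Paul expected unboundedness to be typical. Theorem 1 yields a precise version of this.

**Corollary 1.** *Fix transition probabilities such that every $P_f$ is nonsingular and distinct actions at a state have distinct transition vectors. For Lebesgue almost every reward vector, each critical point is a break point of order one on both sides, and $N$ tends to infinity from at least one side.*

*Proof.* For a rule $f$ and $b\ne f(x)$, the rational function $\varphi(\alpha)=v^f_\alpha(x)-\alpha p_{x,b}v^f_\alpha$ does not involve $r(x,b)$ and has finitely many critical values on $(0,1)$. By Fubini's theorem, for almost every $r$, all zeros in $(0,1)$ of all the functions $\varphi-r(x,b)$ are simple. Then every side has a unique optimal rule and order at most one. A simple zero is a sign change, so at a critical point $a$ the rules $f$ and $h$ of the two sides differ.

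Choose $x$ with $f(x)\ne h(x)$, and put $q=p_{x,h(x)}-p_{x,f(x)}\neq0$. Suppose $N$ tends to infinity from neither side. By Theorem 1, $f,h\in F^n(a)$ for some $n$, and so $qe_{n-1,a}=0$ by (2).

Let $m$ be the number of state-action pairs, and put $V=v_a$ and $D=\Delta_a$. The array $D$ vanishes at the $S+1$ pairs $(y,f(y))$ and $(x,h(x))$. The formula $r(y,b)=V(y)-ap_{y,b}V-D(y,b)$ therefore writes $r$ as the image of $(a,V,D)\in\mathbb R^{1+S+(m-S-1)}=\mathbb R^m$ under a polynomial map. Choose $f_j\in F^j(a)$. Iterating (2) from $e_{0,a}=-V$ gives

$$qe_{n-1,a}=-a^{n-1}qP_{f_{n-1}}\cdots P_{f_1}V+(\text{a polynomial in }a,D).$$

This is a nonzero polynomial in $(a,V,D)$. Its zero set is null, and so is the image of that set. There are only countably many choices of $f,h,x,n,f_1,\dots,f_{n-1}$, which completes the proof. ∎

### 3.2. Sides of arbitrary order.

Now suppose that a single rule $h$ is optimal on the side, so that the bad pairs are those with $b\ne h(x)$. For a bad pair put

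$$g_n(\delta)=w_{n,\alpha}(x,h(x))-w_{n,\alpha}(x,b).$$

Then $F^n(\alpha)=\{h\}$ exactly when $g_n(\delta)>0$ for all bad pairs.

Finite horizon values are maxima of finitely many polynomials. So, for $\delta\ge0$ in a neighborhood of $0$ that depends on $n$, $g_n$ agrees with a polynomial

$$G_n(\delta)=\sum_jg_{n,j}\delta^j .$$

Its coefficients are obtained by running (1) once on series in $\delta$, with maxima taken lexicographically. If the loss of the pair is $c\delta^k+O(\delta^{k+1})$, let

$$J_n(\delta)=\sum_{j<k}g_{n,j}\delta^j,\qquad\theta_n=\sup_{\delta>0}\frac{-J_n(\delta)}{c\,\delta^k}\in[0,\infty].$$

**Definition 3.** The **index** $\Theta$ of the side is the maximum of $\limsup_n\theta_n$ over all bad pairs, or $0$ if there is none.

For $k=2$ and $g_{n,0}>0>g_{n,1}$, for instance, $\theta_n=g_{n,1}^2/(4c\,g_{n,0})$.

**Theorem 2.** *Suppose the optimal rule on the side is unique.*

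(a) *$N$ is bounded on the side if and only if, for all large $n$ and all bad pairs, $G_n>0$ on $(0,1/n]$.*

(b) *$N$ is bounded on the side if $\Theta<1$, and unbounded if $\Theta>1$.*

We need two lemmas. Write $\varphi\succ0$ if the first nonzero coefficient of a series $\varphi$ is positive, and consider the following condition.

**Condition L($M$):** $G_n\succ0$ for all $n>M$ and all bad pairs.

**Lemma 2.** *Under Condition L($M$) there are $\epsilon\in(0,\delta_0]$, $\lambda\in(0,1)$ and $C$ with the following properties.*

(a) *For $\delta\in(0,\epsilon]$, $N(a+\sigma\delta)\le M+1$ if and only if $G_n(\delta)>0$ for all $n>M$ and all bad pairs.*

(b) *For $n>M$, $\delta\in[0,\epsilon]$ and each bad pair,*

$$|G_n(\delta)-\Delta_\alpha(x,b)|\le C\lambda^n,\qquad|g_{n,j}|\le C\lambda^n\quad(j<k),$$

$$|G_n(\delta)-J_n(\delta)-c\delta^k|\le C(\delta+\lambda^n)\delta^k.\tag{9}$$

*Proof.* Choose $\epsilon\le\delta_0$ such that $\lambda=a+2\epsilon<1$ and $v_{M,\alpha}$ equals a polynomial vector $Y_M(\delta)$ on $[0,\epsilon]$. For $n>M$ define $Y_n=r_h+\alpha P_hY_{n-1}$. By Condition L($M$) and induction, each $v_{n,\alpha}$ with $n\ge M$ equals $Y_n(\delta)$ for small $\delta$. With $q=p_{x,h(x)}-p_{x,b}$, we obtain the polynomial identity

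$$G_n=r(x,h(x))-r(x,b)+\alpha qY_{n-1}\qquad(n>M).$$

Fix $\delta\in(0,\epsilon]$. If $h$ attains the maximum at the horizons $M+1,\dots,n-1$, then $v_{n-1,\alpha}=Y_{n-1}(\delta)$, and so $g_n(\delta)=G_n(\delta)$. Hence the first $n>M$ at which some $g_n(\delta)\le0$ is also the first at which some $G_n(\delta)\le0$. This proves (a).

On $[0,\epsilon]$ we have $G_n=\Delta_\alpha(x,b)+E_n$, where

$$E_n(\delta)=\alpha^{n-M}qP_h^{\,n-1-M}\big(Y_M(\delta)-v^h_\alpha\big).$$

On the complex disc $|\delta|\le2\epsilon$ we have $|\alpha|\le\lambda$. So $E_n$ is analytic there and is $O(\lambda^n)$ uniformly. The loss is $c\delta^k+O(\delta^{k+1})$, so $J_n$ is the Taylor polynomial of $E_n$ of degree less than $k$. Cauchy's estimates give (b). ∎

**Lemma 3.** *If $\theta_n<\infty$ for all large $n$ and all bad pairs, then Condition L($M$) holds for some $M$.*

*Proof.* Finiteness of $\theta_n$ means that $J_n=0$ or $J_n\succ0$. Let $\hat e_n=\sum_j\hat e_{n,j}\delta^j$ be the expansion of $\alpha^{-n}e_{n,\alpha}$ for small $\delta\ge0$. Let $b_n(x)$ be an action that attains the maximum in (1) for all small $\delta\ge0$. By (2), we have the identities of series

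$$\hat e_n(x)=p_{x,b}\hat e_{n-1}-\alpha^{-n}\Delta_\alpha(x,b)\qquad\text{for }b=b_n(x),\tag{10}$$

$$\alpha^{-n}G_n=(p_{x,h(x)}-p_{x,b})\hat e_{n-1}+\alpha^{-n}\Delta_\alpha(x,b)\qquad\text{for }(x,b)\text{ bad}.\tag{11}$$

We prove by induction on $k\ge0$ that $G_n\succ0$ for all large $n$ and all bad pairs of order $k$. Assume this for smaller orders. For large $n$, the action $b=b_n(x)$ is then either $h(x)$ or bad of order at least $k$. We show that

$$|\hat e_{n,k}(x)|\le\|\hat e_{n-1,k}\|.\tag{12}$$

If $b=h(x)$ or $b$ has order greater than $k$, then (10) gives $\hat e_{n,k}(x)=p_{x,b}\hat e_{n-1,k}$, and (12) follows.

Suppose $b$ has order $k$. Then (10) gives

$$\hat e_{n,k}(x)=p_{x,b}\hat e_{n-1,k}-ca^{-n}\le\|\hat e_{n-1,k}\|.$$

Since $b$ attains the maximum, $G_n\succ0$ fails for this pair. Hence $J_n=0$ and $g_{n,k}\le0$. Adding (10) and (11) gives $\hat e_n(x)=p_{x,h(x)}\hat e_{n-1}-\alpha^{-n}G_n$, so

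$$\hat e_{n,k}(x)=p_{x,h(x)}\hat e_{n-1,k}-a^{-n}g_{n,k}\ge-\|\hat e_{n-1,k}\|.$$

This proves (12). The sequence $(\hat e_{n,k})_n$ is therefore bounded.

Now take any bad pair of order $k$, and let $n$ be large. If $J_n\succ0$, then $G_n\succ0$. If $J_n=0$, then (11) gives $a^{-n}g_{n,k}=ca^{-n}+O(1)>0$, and again $G_n\succ0$. This completes the induction. ∎

*Proof of Theorem 2.* Suppose $N\le M$ on the side. Then Condition L($M$) holds, and Lemma 2(a) gives $G_n>0$ on $(0,\epsilon]$ for $n>M$. This proves the necessity in (a).

Still assuming boundedness, fix $\eta\in(0,\epsilon]$. For $\delta\le\eta$, (9) gives

$$-J_n(\delta)/(c\delta^k)\le1+C(\eta+\lambda^n)/c.$$

For $\delta\ge\eta$, the same ratio is at most $(C\lambda^n/c)\sum_{j<k}\eta^{j-k}$, which tends to $0$. Letting $n\to\infty$ and then $\eta\downarrow0$ gives $\Theta\le1$. This proves the second claim of (b).

Next suppose $G_n>0$ on $(0,1/n]$ for all $n>M$ and all bad pairs. Then Condition L($M$) holds. On $[1/n,\epsilon]$, Lemma 2(b) gives $G_n\ge\kappa n^{-k}-C\lambda^n$ for some constant $\kappa>0$. So there is $M'>\max\{M,1/\epsilon\}$ such that $G_n>0$ on $(0,\epsilon]$ for all $n\ge M'$. Every $G_n$ with $n>M$ is then positive on $(0,1/M']$, and Lemma 2(a) gives boundedness.

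Finally suppose $\Theta<\theta<1$. By Lemma 3, Condition L($M$) holds for some $M$. For large $n$, (9) gives

$$G_n(\delta)\ge\big[c(1-\theta)-C(\delta+\lambda^n)\big]\delta^k\qquad(0<\delta\le\epsilon).$$

So $G_n>0$ on a fixed interval $(0,\eta]$ for all large $n$, and (a) gives boundedness. ∎

We return to the right side of $\frac12$ in Example 1. There $G_n$ is given by (3), with $c=4$ and

$$g_{n,0}=8u\,4^{-n},\qquad g_{n,1}=-2^{2-n}+u(n-1)4^{2-n}.$$

The other bad pairs have order $0$. Hence $\Theta=1/(8u)$, read as $\infty$ for $u=0$, and Theorem 2(b) settles every $u\ne1/8$. For $u=1/8$,

$$G_n(\delta)=4\big(\delta-\tfrac18\alpha^{n-2}\big)^2-\tfrac1{16}\alpha^{n-1}\big(\alpha^{n-3}-2^{3-n}\big).$$

For large $n$ the square vanishes at some $\delta\in(0,1/n)$, and $G_n$ is negative there. By Theorem 2(a), $N$ is unbounded.

#### 3.2.1. Discussion.

Theorem 1 allows ties among optimal rules and restricts the order. Theorem 2 allows any order and excludes ties. Both decide boundedness from the behavior of the action values at $a$ alone. The next example shows that this is impossible once both restrictions are dropped.

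**Example 2.** Keep the states $s$ and $t$ of Example 1, with $u=1/8$. Add a state $y$ with two actions, leading to $s$ and to $t$, and a state $y'$ with one action, leading to $t$. These three actions earn $0$.

In state $x$, action $h$ now earns $0$ and leads to $y'$ or to absorption, with equal probabilities. Action $b$ earns $-1$ and leads to the stream $(8,-8)$ with probability $1/2$. Otherwise it leads to $y$ in Model I and to $y'$ in Model II.

For $n\ge1$ we have $v_{n,1/2}(s)=0<v_{n,1/2}(t)$. So, for every $n$, $v_{n,\alpha}(y)=v_{n,\alpha}(y')$ in a neighborhood of $\frac12$. Thus each function $w_{n,\alpha}$ is the same in the two models near $\frac12$. The infinite horizon values and losses also agree for all $\alpha>\frac14$.

In Model II, the advantage of $h$ over $b$ is $4\delta^2$ for $n\ge3$, so $N\le3$ near $\frac12$. In Model I, for $\delta>0$ and $n\ge4$, the advantage is

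$$4\delta^2-\tfrac12\alpha^2\big(v_{n-2,\alpha}(s)-v_{n-2,\alpha}(t)\big)^+ .$$

This is at most the right side of (3), so $N$ is unbounded. The two models therefore have the same Taylor coefficients at $\frac12$, at every horizon, and opposite answers.

### 3.3. Rational data.

For rational data there is a dichotomy that needs no assumption on orders or ties. The proof is a Liouville-type argument.

**Theorem 3.** *Suppose all rewards and transition probabilities are rational. On each side of each $a\in(0,1)$, either $N$ is bounded or*

$$0<\limsup_{\delta\downarrow0}\frac{N(a+\sigma\delta)}{\ln(1/\delta)}<\infty .$$

*Proof.* Finiteness follows from Lemma 1(c), since the losses of bad pairs are bounded below by a constant times a power of $\delta$.

Suppose $N$ is unbounded. Then $a$ is a zero of a nonzero rational function over $\mathbb Q$, so $a$ is algebraic. For infinitely many $n$, the set of $\delta\in(0,\delta_0]$ at which a bad action attains the maximum in (1) is nonempty. It is relatively closed, so it has a largest element $\delta_n$. By Lemma 1(c), $\delta_n\to0$ along these $n$. Also $N(a+\sigma\delta_n)>n$. It suffices to show that $\delta_n\ge C^{-n}$ for a constant $C>1$.

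Take such an $n$ with $\delta_n<\delta_0$. Let $\pi$ be a deterministic $n$-period policy that is optimal at $\delta_n$ and begins with a bad action at some state $x$. Let $\pi'$ be a deterministic $n$-period policy that is optimal from $x$ on some interval $[\delta_n,\delta_n+\eta]$. The difference of their values at $x$ is a polynomial $Q(\alpha)$ of degree less than $n$. It vanishes at $a+\sigma\delta_n$, and it is nonzero by the maximality of $\delta_n$. Its coefficients lie in $[-2R,2R]\cap D^{-n}\mathbb Z$, where $D$ is a common denominator of the data.

Write $Q(a+\sigma\delta)=\sum_jQ_j\delta^j$, and choose a positive integer $D'$ such that $D'a$ is an algebraic integer. Each $(DD')^nQ_j$ is an algebraic integer in $\mathbb Q(a)$. By the binomial formula, all its conjugates have modulus at most $C_1^n$, with $C_1$ independent of $n$.

A nonzero algebraic integer has norm at least $1$ in modulus. So there is a constant $C_2>1$ such that $|Q_j|\ge C_2^{-n}$ whenever $Q_j\ne0$, and $\sum_j|Q_j|\le C_2^n$. If $Q_j$ is the first nonzero coefficient, the equation $Q(a+\sigma\delta_n)=0$ gives $|Q_j|\le\delta_n\sum_{i>j}|Q_i|$. Hence $\delta_n\ge C_2^{-2n}$. ∎

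## 4. Undecidability of uniform turnpikes.

The criteria of Section 3 refer to all large horizons. We now show that they cannot be replaced by a finite test. A problem is in $\Sigma_2^0$ if it has the form $\exists M\,\forall n\,\mathcal P$ with $\mathcal P$ decidable. A $\Sigma^0_2$-complete problem is not recursively enumerable, and neither is its complement.

**Theorem 4.** *Fix a rational $a\in(0,1)$.*

(a) *There are fixed, strictly positive, rational transition probabilities, with two actions in one state and one action in every other state, for which it is undecidable whether given rational rewards make $\sup_{\alpha\in[0,1)}N(\alpha)$ finite. This remains so under the promise that $a$ is the only critical point, that both its sides have order one, and that either the supremum is finite or $N\to\infty$ from both sides of $a$.*

(b) *For MDPs with rational data, boundedness of $N$ in a neighborhood of $a$ is $\Sigma^0_2$-complete. Hardness holds even when $a$ is a break point of order one on both sides.*

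Adding a constant to all rewards changes no $F^n$ or $F^\infty$, so the rewards may be taken non-negative.

The proof uses two lemmas. The first realizes a recursion as value iteration. For a matrix, $\|W\|$ is the largest absolute row sum.

**Lemma 4.** *Let $I_0\subseteq I$ be finite sets, $\mathbf c\in\mathbb R^I$ and $W\in\mathbb R^{I\times I}$. Let $\varepsilon>0$ satisfy $\varepsilon\|W\|<1/(|I|+1)$. Let $\Phi$ replace the coordinates in $I_0$ by their positive parts, and define*

$$y_0=0,\qquad y_n=\mathbf c+\varepsilon\alpha W\Phi(y_{n-1}).$$

*There is an MDP on $I\cup\{*\}$, with actions $0$ and $1$ in the states of $I_0$ and one action elsewhere, such that $w_{n,\alpha}(i,1)-w_{n,\alpha}(i,0)=y_n(i)$ for all $i\in I_0$, $n\ge1$ and $\alpha$. Its transition probabilities are strictly positive and do not depend on $\mathbf c$.*

*Proof.* Let $\mu$ be the uniform distribution on $I\cup\{*\}$, and let $\mathbf 1_j$ be the unit row vector at $j$. Action $0$ is available in $I_0\cup\{*\}$; it has reward $0$ and transition vector $\mu$. Action $1$ is available at each $i\in I$; it has reward $\mathbf c(i)$ and transition vector

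$$\mu+\varepsilon\sum_jW_{ij}(\mathbf 1_j-\mathbf 1_*).$$

Then $w_{n,\alpha}(i,0)=v_{n,\alpha}(*)$ for $i\in I_0$. Induction on $n$ gives $w_{n,\alpha}(i,1)-v_{n,\alpha}(*)=y_n(i)$ and $v_{n,\alpha}(i)-v_{n,\alpha}(*)=\Phi(y_n)(i)$ for all $i\in I$. ∎

A *counter machine* has finitely many counters and instructions. An instruction either increments a counter and jumps, or tests a counter, or halts. A test decrements the counter and jumps if the counter is positive, and jumps to a second address if it is zero. Such machines simulate Turing machines, and there is a fixed one whose halting on a given input is undecidable (Minsky 1967). We assume that a machine empties its counters before it halts.

A machine can be simulated by a recursion

$$\xi_{t+1}=(U\xi_t)^+,\qquad\xi_0\ge0,\tag{13}$$

whose coordinates form two layers. At even times the second layer is zero, and the first holds the counter values $\nu_i$ and the indicators $\chi_q$ of the current instruction. In the next step the second layer receives copies of these values. For each instruction $q$ that tests a counter $i$, it also receives $o_q=(\chi_q-\nu_i)^+$, which equals $1$ exactly when $q$ is current and the counter is empty.

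The next configuration is a linear function of the second layer, starting from the copied counter values and from zero indicators.

- An increment $q$ adds $\chi_q$ to its counter and to the indicator of its successor.
- A test $q$ subtracts $\chi_q-o_q$ from its counter, adds $\chi_q-o_q$ to the indicator of its first successor, and adds $o_q$ to that of its second.
- The halting instruction contributes nothing.

Thus $U$ has entries in $\{-1,0,1\}$ and zero diagonal. The input enters only through $\xi_0$. If the machine halts, then $\xi_t=0$ for all large $t$. Otherwise $\xi_t\ne0$ for all $t$.

The second lemma folds (13) into one scalar recursion.

**Lemma 5.** *From a counter machine one can compute integers $L$ and $\beta_1,\dots,\beta_L$, and from its input one can compute integers $\iota_n\ge0$, with $\iota_1=1$ and $\iota_n=0$ for $n>L$, such that the following holds. Define $z_n=0$ for $n\le0$ and*

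$$z_n=\iota_n+\sum_{\ell=1}^L\beta_\ell z_{n-\ell}^+\qquad(n\ge1).$$

*If the machine halts, then $z_n=0$ for all large $n$. Otherwise $z_n$ is positive infinitely often and negative infinitely often.*

*Proof.* Add three *guard* coordinates to (13). Each starts at the sum of the original coordinates, receives that sum at every step, and feeds into nothing. The properties of $U$ and $\xi_t$ stated above persist. In addition, $\xi_t(g)\ge\xi_t(j)$ for every guard $g$, every $j$ and every $t$. Number the coordinates $1,\dots,m$, with the indicator of the initial instruction first.

Put $s_i=4^{i-1}$, $H=4^m$, $T=6H$ and $L=8H$, and let $\mathcal D=\{s_i-s_j:1\le i,j\le m\}$. A sum of at most three of the numbers $s_i$ determines its summands, by uniqueness of base $4$ expansions. This has two consequences.

1. A nonzero element of $\mathcal D$ has only one representation $s_i-s_j$.
2. If an integer $\varrho$ is not one of the $s_i$, then $\varrho-s_g\in\mathcal D$ for at most two indices $g$.

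To see the second, suppose $\varrho=s_g+s_i-s_j=s_{g'}+s_{i'}-s_{j'}$. Then the multisets $\{g,i,j'\}$ and $\{g',i',j\}$ are equal. Since $\varrho$ is not one of the $s_i$, we have $j\notin\{g,i\}$. Hence $j=j'$ and $g'\in\{g,i\}$.

For $|d|\le2H$, set $\beta_{T+d}=U_{ij}$ if $d=s_i-s_j$, and $\beta_{T+d}=-m$ if $d\notin\mathcal D$. This is unambiguous because $U$ has zero diagonal. All other $\beta_\ell$ are zero. Set $\iota_{s_i}=\xi_0(i)$, and let all other $\iota_n$ be zero. We claim that

$$z_n^+=\xi_t(i)\ \text{ if }n=tT+s_i\text{ with }t\ge0,\qquad z_n^+=0\ \text{ for all other }n.\tag{14}$$

The nonzero weights have lags in $[4H,8H]$. So $z_n=\iota_n$ for $1\le n\le4H$, and (14) holds there. For larger $n$, write $n=(t+1)T+\varrho$ with $t\ge0$ and $-2H<\varrho\le4H$, and assume (14) for smaller indices. The lag from a position $t'T+s_j$ to $n$ is less than $4H$ if $t'>t$, and greater than $9H$ if $t'<t$. Hence

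$$z_n=\sum_j\beta_{T+\varrho-s_j}\,\xi_t(j).\tag{15}$$

If $\varrho=s_i$, this equals $(U\xi_t)(i)$, as required. Otherwise we must show that $z_n\le0$. If no $\varrho-s_j$ lies in $\mathcal D$, then all coefficients in (15) are non-positive. If one does, then $|\varrho-s_g|\le2H$ for all $g$, and by the second consequence some guard $g$ has coefficient $-m$. Then

$$z_n\le\sum_{j\ne g}\xi_t(j)-m\,\xi_t(g)\le0.$$

This proves (14).

If the machine halts, (15) gives $z_n=0$ for large $n$. If it does not, (14) gives infinitely many positive terms. Also $\mathcal D\subset3\mathbb Z$ and $s_j\equiv1\pmod3$, so taking $\varrho=0$ in (15) gives $z_{(t+1)T}=-m\sum_j\xi_t(j)<0$ for every $t$. ∎

*Proof of Theorem 4.* (a) Apply Lemma 5 to a fixed machine with undecidable halting problem. In Lemma 4 take $I=\{0,\dots,L\}$ and $I_0=\{0\}$. For $\ell<L$ let $W_{\ell,\ell+1}=1$ and $W_{\ell,0}=\beta_{\ell+1}$, and let all other entries be zero. Choose a rational $\varepsilon$ that is admissible in Lemma 4 and satisfies $\sum_\ell\varepsilon^\ell|\beta_\ell|\le\frac12$. The transition probabilities are now fixed.

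Given an input, define

$$C(\alpha)=\sum_{\ell=0}^LC_\ell\alpha^\ell=\Big(1-\frac\alpha a\Big)\sum_{n=1}^L\iota_n(\varepsilon a)^n\Big(\frac\alpha a\Big)^{n-1},\qquad\mathbf c(\ell)=\varepsilon^{-\ell}C_\ell .$$

The last sum is positive on $[0,1]$. So $C$ has exactly one zero there, and it is a simple zero at $a$.

Let $d_n(\alpha)=y_n(0)$ be the advantage of action $1$ at horizon $n$, with $d_n=0$ for $n\le0$. Unrolling the recursion of Lemma 4 gives, with $C_\ell=0$ for $\ell>L$,

$$d_n=\sum_{\ell<n}C_\ell\alpha^\ell+\sum_{\ell=1}^L(\varepsilon\alpha)^\ell\beta_\ell\,d_{n-\ell}^+.\tag{16}$$

The limit $d$ satisfies $d=C+Bd^+$, where $B(\alpha)=\sum_\ell(\varepsilon\alpha)^\ell\beta_\ell$ and $|B|\le\frac12$. So $d=C$ where $C\le0$, and $d=C/(1-B)$ where $C>0$. Hence $a$ is the only critical point, and both its sides have order one.

At $\alpha=a$ the first sum in (16) telescopes to $\iota_n(\varepsilon a)^n$. Therefore $d_n(a)=(\varepsilon a)^nz_n$. The regrets $\gamma_n$ of the two sides are the positive and negative parts of this number. By Lemma 5 and Theorem 1, $N$ is bounded near $a$ if the machine halts, and tends to infinity from both sides if it does not.

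It remains to bound $N$ away from $a$. For $n>L$, (16) gives

$$|d_n-d|\le\tfrac12\max_{1\le\ell\le L}|d_{n-\ell}-d|.$$

Since $d_1,\dots,d_L$ and $d$ are bounded on $[0,1)$, it follows that $d_n\to d$ uniformly there. Outside any neighborhood of $a$, $|d|\ge\frac23|C|$ is bounded away from zero, so $N$ is bounded there. Thus $\sup N<\infty$ if and only if the machine halts.

(b) Boundedness near $a$ says that there is $M$ such that, for all $n\ge M$,

$$F^n(\alpha)\subseteq F^\infty(\alpha)\quad\text{for all }\alpha\in(0,1)\text{ with }|\alpha-a|<1/M.$$

For given $M$ and $n$ this is a first-order sentence over the real field, which is decidable by Tarski's theorem. So the problem is in $\Sigma^0_2$.

Whether a given program enumerates a finite set is $\Sigma_2^0$-complete (Soare 1987). From the program, construct a counter machine that passes a marked instruction once for each new element. Take its simulation (13), and let $i^*$ be the first-layer indicator of the marked instruction. The set is finite exactly when $\xi_t(i^*)=0$ for all large $t$.

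In Lemma 4, let $I$ consist of the coordinates of (13), written as a block $\bar y$, and three more coordinates called $\mathrm{one}$, $\mathrm{in}$ and $\mathrm{out}$. Let $I_0=I\setminus\{\mathrm{one}\}$. With an admissible rational $\varepsilon$, realize the recursion

$$\begin{aligned}
y_n(\mathrm{one})&=1/\varepsilon,\\
y_n(\mathrm{in})&=a-2\varepsilon\alpha\,y_{n-1}(\mathrm{one}),\\
\bar y_n&=\varepsilon\alpha\big(U\bar y_{n-1}^+ +y_{n-1}(\mathrm{in})^+\,\xi_0\big),\\
y_n(\mathrm{out})&=-a+\varepsilon\alpha\big(y_{n-1}(\mathrm{one})+\bar y_{n-1}(i^*)^+\big).
\end{aligned}$$

Let $\alpha>a/2$. Then $y_1(\mathrm{in})=a$, and $y_n(\mathrm{in})=a-2\alpha<0$ for $n\ge2$. It follows that

$$\bar y_n^+=a(\varepsilon\alpha)^{n-1}\xi_{n-2}\quad(n\ge2),\qquad y_n(\mathrm{out})=\alpha-a+a(\varepsilon\alpha)^{n-1}\xi_{n-3}(i^*)\quad(n\ge3).$$

Since $\varepsilon\|U\|<1$, we have $\bar y_n\to0$ and $y_n(\mathrm{out})\to\alpha-a$. So both actions are good at every state of the block, and $a$ is a break point of order one on both sides.

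For $n\ge3$, we have $\gamma_n=0$ on the right and $\gamma_n=a(\varepsilon a)^{n-1}\xi_{n-3}(i^*)$ on the left. By Theorem 1, $N$ is bounded near $a$ if and only if the enumerated set is finite. ∎

## 5. Discussion and Conclusion.

Whether a planning horizon is robust to the discount factor does not depend on finite convergence of value iteration. At order one it depends on the regrets $\gamma_n$. At a tangency with a unique optimal rule, it depends on whether the Taylor coefficients of the finite horizon advantages are large enough to overcome the loss, which is what the index $\Theta$ measures.

For practice, Lemma 1 and Theorem 1 show that the blow-up is mild. At distance $\delta$ from a critical point a horizon of order $\ln(1/\delta)$ suffices, and at order one the decay rate of $\gamma_n$ gives the sharp constant. On the other hand, Theorem 4 shows that no algorithm can always tell whether one horizon serves all nearby discount factors.

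Two questions remain. For sides with both ties and order above one, Example 2 rules out a criterion based on Taylor coefficients, and we have only the dichotomy of Theorem 3, which needs rational data. It would also be useful to know for which classes of MDPs boundedness is decidable; deterministic MDPs are a natural first case.
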